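# Partitioning with an arbitrary matroid constraint: an approximation scheme for $\ell_p$ norms, and for the min-max objective up to a bounded number of subsets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study partitions of a weighted set into $m$ independent sets of a matroid. The matroid is arbitrary and given by an oracle, and $m$ is part of the input. For every fixed $\varepsilon>0$ we find in deterministic polynomial time a partition in which all but $K(\varepsilon)$ subsets weigh at most $1+\varepsilon$ times the min-max optimum, and every subset weighs at most $2+\varepsilon$ times the optimum. For the max-min objective, all but $K(\varepsilon)$ subsets reach $1-\varepsilon$ times the optimum. No exceptional subsets are needed if $m$ or the rank is bounded. For the $\ell_p$ norm of the subset weights, with $1\le p<\infty$ fixed, we obtain a polynomial-time approximation scheme for all matroids and all $m$. The main combinatorial tool concerns a union of $m$ disjoint bases with $k$ disjoint marked classes of size $m$. It can be repartitioned into bases so that all but $m_0(k)$ of them contain exactly one element of each class.

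**Key words:** Matroid partition, Approximation scheme, Load balancing, Rainbow base

## 1 INTRODUCTION

Let $E$ be a finite set with nonnegative weights $w$, and let $M$ be a matroid on $E$. A partition $P=\{I_1,\dots,I_m\}$ of $E$ is *feasible* if all its subsets are independent. We want a feasible partition whose weights $w(I_i)$ are as even as possible. Objectives of the bottleneck type minimize $\max_i w(I_i)$ or maximize $\min_i w(I_i)$. Objectives of the sum type minimize $\sum_i f(w(I_i))$ for a convex function $f$, such as $f(x)=x^p$.

Without a matroid, all these problems have polynomial-time approximation schemes (PTAS) (Hochbaum and Shmoys, 1987; Alon *et al*., 1998). For the min-max objective, schemes are also known for uniform matroids (Chen *et al*., 2016) and for partition matroids with unit capacities (Das and Wiese, 2017). Kawase *et al*. (2021) classified several related objectives.

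Wu and Yao (2008) considered the min-max problem for a general matroid of rank $r$. They proved the ratio $\max\{2-1/m,\ rm/(r+m-1),\ m/2\}$ and asked about the max-min problem. The best ratio we know of is $2-1/m$, due to Bérczi *et al*. (2026), who built on the equitability theorem of Akrami *et al*. (2026). Their method balances the subsets up to the weight of one element. To do better one must control how the heavy elements are combined. This is difficult because the matroid may leave no room at all, so that moving one element forces a long sequence of other moves.

In this paper we show that, for every matroid and every fixed accuracy, this difficulty can be confined to a bounded number of subsets. For fixed $\varepsilon>0$ our algorithms are deterministic and polynomial, and they give the following results.

1. For both bottleneck objectives, all but $K(\varepsilon)$ subsets meet the optimal bound up to a factor $1\pm\varepsilon$. Here $K(\varepsilon)$ does not depend on $m$, $|E|$ or the matroid. If $m$ or $r$ is bounded, both problems have a PTAS (Theorem 3).
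2. The sum-type problem has a PTAS for all matroids and all $m$, for every fixed nondecreasing convex $f$ with $f(0)=0$ and polynomial growth. This includes the $\ell_p$ norm for every fixed finite $p\ge1$ (Theorem 4).

We do not obtain a PTAS for the bottleneck objectives when $m$ and $r$ are both unbounded.

The central step is a theorem on rainbow bases (Theorem 1). Known asymptotic results cover the ground set by more than $m$ rainbow independent sets (see Arndt *et al*., 2026). Theorem 1 keeps exactly $m$ bases. For a fixed number of colours, it loses the rainbow property on only a bounded number of them.

Section 2 describes the problem and Algorithm A. Sections 3 and 4 justify its sub-algorithms. Section 5 estimates the resulting ratios.

## 2 PROBLEM DESCRIPTION AND ALGORITHM

The matroid is given by an independence oracle and the weights are rational. We assume that $m\le|E|$ and that a feasible partition exists. We write $r(X)$ for the rank, $r=r(E)$, and $r(X|A)=r(X\cup A)-r(A)$. Empty subsets are allowed. This changes nothing, since moving an element from a subset of size at least two to an empty subset harms none of our objectives.

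As usual, we add $mr-|E|$ elements of weight zero. A set is declared independent if it has at most $r$ elements and its original elements are independent. Hence we may assume that $E$ is the union of $m$ disjoint bases. Put $n=|E|$.

We use the following results. For Facts 1 and 4, and for Rado's theorem on independent transversals, see Schrijver (2003).

**Fact 1** A set $R$ can be partitioned into sets independent in matroids with rank functions $r_1,\dots,r_t$, respectively, if and only if $|A|\le\sum_i r_i(A)$ for all $A\subseteq R$. Such a partition can be found in polynomial time. The unions of $t$ independent sets of $M$ form a matroid, in which $X$ has rank $\min_{Y\subseteq X}\{t\,r(Y)+|X\setminus Y|\}$.

**Fact 2** (Bérczi *et al*., 2026) A union of $t$ disjoint bases can be repartitioned in polynomial time into bases $B_1,\dots,B_t$ such that
$$w(B_j)-\max_{e\in B_j}w(e)\le\min_i w(B_i)\quad\text{for all }j.$$
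In particular, any one set can be distributed among the bases so that their shares differ by at most one (Akrami *et al*., 2026).

**Fact 3** (Stromquist and Woodall, 1985) Given $t$ finite nonatomic measures on an interval and $\beta\in[0,1]$, some union of at most $t$ subintervals carries exactly the fraction $\beta$ of each measure.

Let $X$ be a common base of two matroids on a set $V$. Its exchange digraph $D_X$ has vertex set $V$. For $x\in X$ and $y\notin X$, it has an arc $x\to y$ if $X-x+y$ is a base of the first matroid, and an arc $y\to x$ if $X-x+y$ is a base of the second. A cost function $c$ gives each vertex a length, equal to $-c$ on $X$ and to $c$ outside $X$.

**Fact 4**

(a) If $Y$ is another common base, then $X\triangle Y$ can be partitioned into directed cycles of $D_X$.

(b) $X$ has minimum cost among the common bases agreeing with it outside a set $U$ if and only if $D_X[U]$ has no negative cycle. A minimum can be found in polynomial time.

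(c) If $X$ is a minimum-cost common base, then $c=c_1+c_2$, where $X$ is a base of minimum $c_i$-cost in the $i$th matroid.

Fix a small $\varepsilon>0$ and a number $T\ge\max_e w(e)$. Algorithm A tries to imitate an unknown feasible partition $Q$ whose subsets weigh at most $2T$. The notation $O_\varepsilon(\cdot)$ hides constants depending only on $\varepsilon$.

Let $\delta\le\varepsilon$ be the constant of Lemma 4 below. Put $\delta_j=2^{-j}\delta$ for $0\le j\le\lceil4/\varepsilon\rceil$, and let $\delta_*$ be the smallest of these numbers. Suppose a base $B$ of weight at most $2T$ has $k_j$ elements heavier than $\delta_jT$. Summing a geometric series for each element gives $\sum_j k_j\delta_jT\le2w(B)\le4T$. So there is a first index $j$ with
$$k_j\delta_j\le\varepsilon.\tag{1}$$

Relative to this $j$, elements heavier than $\delta_jT$ are *large* and the others are *small*. The *colour* of an element $e$ is $\lceil w(e)/(\delta_*T)\rceil$. The *profile* $G$ of $B$ consists of:

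- the index $j$;
- the number of large elements of each colour;
- the total weight of the small elements, rounded down to a multiple $\sigma_G$ of $\varepsilon T$.

There are $O_\varepsilon(1)$ profiles. By Eq.(1), two bases with the same profile differ in weight by at most $2\varepsilon T$.

The following is Algorithm A for large $m$. The case of bounded $m$, and the constants $K_0$ and $K_1$, are settled in the proof of Theorem 2.

**Step 0:** Round all weights down to multiples of $\varepsilon T/n$. Profiles refer to the rounded weights. Perform Steps 1–5 for every choice of nonnegative integers $m_G$ with $\sum_Gm_G=m$, and list the results.

**Step 1** (Relaxation): Find vectors $x_G\in\mathbb R^E$ with
$$x_G\ge0,\qquad x_G(A)\le m_G\,r(A)\quad(A\subseteq E),\qquad\sum_Gx_G(e)=1\quad(e\in E).\tag{2}$$
Require also that each colour large for $G$ has $x_G$-mass equal to $m_G$ times its multiplicity in $G$. Require the elements small for $G$ to have $x_G$-weight between $m_G\sigma_G$ and $m_G(\sigma_G+\varepsilon T)$. If there is no solution, discard this choice.

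**Step 2** (Grouping): Round $x$ to a partition of $E$ into sets $E_G$, where $E_G$ is a union of $m_G$ disjoint bases (Lemmas 1 and 2).

**Step 3** (Peeling): From each $E_G$, split off bases with the prescribed large colours until at most $K_0$ bases remain (Theorem 1). Split the remainder into bases, distributing its large elements evenly by Fact 2.

**Step 4** (Balancing): In each group with $m_G\ge K_0$, keep the large elements in place and nearly equalize the small weights (Lemma 4).

**Step 5** (Smoothing): Take the bases in groups with $m_G<K_0$, the bases with wrong large colours, and $K_1$ further bases. Repartition their union by Fact 2.

**Example 1** Replace every edge of the complete graph on four vertices by $t$ parallel edges, where $t$ is odd. The resulting graph is a union of $m=2t$ spanning trees. Its three perfect matchings give three colour classes of size $m$. A spanning tree with all three colours is a star.

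Suppose the graph were partitioned into stars, $y_u$ of them centred at $u$. Then $y_u+y_v=t$ for all $u\ne v$, which is impossible for odd $t$. Now give the three colours weights $0,1,3$. Stars of weight $4$ cover the graph fractionally, but every feasible partition has a subset of weight at least $5$. So Step 3 cannot always use up its group, however large $m$ is. The case $t=1$ is a well-known example (see Akrami *et al*., 2026).

## 3 GROUPING AND PEELING

The first lemma rounds $x$ at the price of leaving a few elements uncovered. The method comes from budgeted matching (Grandoni *et al*., 2014). Similar rounding results are known for two matroids (see Balasubramanian *et al*., 2026, and the references there).

**Lemma 1** Let $x$ satisfy Eq.(2). Let $a_1,\dots,a_d$ be linear functions of $x$ with coefficients in $[0,1]$, where $d\ge1$ is fixed. For some integer $q=O(d^2)$, one can find in polynomial time disjoint sets $H_G$ such that:

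- each $H_G$ is a union of $m_G$ independent sets;
- at most $q$ elements are uncovered;
- the value of each $a_j$ at their incidence vector differs from $a_j(x)$ by at most $q$.

**Proof** Add to Eq.(2) the $d$ equations fixing the values $a_j(x)$, and replace $x$ by a vertex of the resulting polytope. For each $G$, take a maximal chain $\varnothing=A_0\subset A_1\subset\dots\subset E$ of sets with $x_G(A_i)=m_Gr(A_i)$. Call its differences *layers*. By the usual uncrossing argument, the equations of this chain imply all the tight rank constraints of $G$.

Form a bipartite graph by joining $e$ to its layer in $G$ whenever $0<x_G(e)<1$. Omit isolated nodes. The values on the edges at a node have an integer sum, so every degree is at least two. Alternating changes along a cycle preserve all tight constraints in Eq.(2). As $x$ is a vertex, the cycle space therefore has dimension at most $d$. It follows that the edges split into at most $3d$ paths or closed paths whose inner nodes have degree two.

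On such a path $e_1,\dots,e_l$, the odd edges have a common value $\beta$ and the even edges have value $1-\beta$. Represent $e_i$ by the interval $[i-1,i]$. Each $a_j$, and also the counting function, gives one measure on the odd edges and one on the even edges. Let $J$ be the set given by Fact 3 for these $2d+2$ measures.

Select an odd edge $e_i$ if $[i-2,i+1]\subseteq J$. Select an even edge $e_i$ if $[i-2,i+1]\subseteq[0,l]\setminus J$. The error in each of the $d+1$ functions is $O(d)$ per path. A selection this good can be found by trying all positions of the endpoints of $J$ relative to the integers.

Let $H_G$ consist of the elements with $x_G(e)=1$ and those selected for $G$. The selected edges form a matching. So the $H_G$ are disjoint, and every subset $Y$ of a layer $A_i\setminus A_{i-1}$ satisfies
$$|H_G\cap Y|\le\lceil x_G(Y)\rceil\le m_G\,r(Y|A_{i-1}).$$
By Fact 1, the part of $H_G$ in this layer is a union of $m_G$ independent sets of $M/A_{i-1}$. Combining the layers completes the proof. ∎

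An augmenting path for an uncovered element may pass through every subset. The next lemma shows that, at the level of groups, it suffices to move elements of a few subsets chosen in advance.

**Lemma 2** Let the sets $H_G$ be disjoint and cover all but at most $q$ elements, where $q\ge1$. Suppose each $H_G$ is partitioned into $m_G$ independent sets. In each group choose any $q_G=\min\{q,m_G\}$ of these sets. Let $R$ be the union of the chosen sets and the uncovered elements. Then one can find in polynomial time a partition of $E$ into sets $E_G$, each a union of $m_G$ disjoint bases, with $E_G\setminus R=H_G\setminus R$.

**Proof** Put $P_G=H_G\setminus R$. Contract $P_G$ in the $m_G$-fold union of $M$, and use Fact 1 to partition $R$ among the resulting matroids. If this succeeds, all $m$ independent sets are bases by counting.

Otherwise there are sets $A\subseteq R$ and $Y_G\subseteq A\cup P_G$ with
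$$|A|>\sum_G\bigl(m_Gr(Y_G)-|Y_G\cap P_G|+|A\setminus Y_G|\bigr).$$
Replace $A$ by $A\cap\bigcap_GY_G$, and then replace each $Y_G$ by $A\cup(Y_G\cap P_G)$. We obtain
$$|A|>\sum_G\bigl(m_Gr(Y_G)-|Y_G\cap P_G|\bigr)\ge\sum_Gq_G\,r(Y_G).\tag{3}$$
The last inequality holds because $P_G$ is a union of $m_G-q_G$ independent sets.

On the other hand, $|A|\le q+\sum_Gq_Gr(A)$. Thus $\sum_Gq_G(r(Y_G)-r(A))<q$. If $q_G<q$, then $P_G$ is empty and $Y_G=A$. Hence $r(Y_G)=r(A)$ for every $G$. The union of the $Y_G$ now has rank $r(A)$, and by Eq.(3) it has more than $m\,r(A)$ elements. This contradicts feasibility. ∎

Given disjoint sets $S_1,\dots,S_k$, call a base *rainbow* if it contains exactly one element of each. The sets need not cover $E$.

**Theorem 1** For every $k\ge1$ there is an integer $m_0(k)$ with the following property. Let $E$ be the union of $m\ge m_0(k)$ disjoint bases. Let $S_1,\dots,S_k\subseteq E$ be disjoint, with $\bigl||S_p|-m\bigr|\le m/(40k^3)$ for every $p$. Then some partition of $E$ into bases contains a rainbow base. For fixed $k$ it can be found in polynomial time.

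Consequently, if every $S_p$ has exactly $m$ elements, there is a partition into bases of which all but at most $m_0(k)$ are rainbow.

**Proof** Put $S=\bigcup_pS_p$, $\gamma=1/(40k^3)$ and $c=4k+2$. Call the elements of $S$ *marked*. By Fact 2, we may start from a partition in which every base has at most $k+1$ marked elements.

*(i) Simplifying the matroid.* We shall set a bounded number of bases aside and decompose the rest. Throughout, $E$, $S$, $S_p$ and $r$ refer to the current matroid, and $\mu$ is the current number of bases. Define
$$s(A)=\mu r(A)-|A|,\qquad h(A)=r(A)-r(A\setminus S).$$
The *slack* $s$ is nonnegative and submodular. It is the sum of $r(A)-|B\cap A|$ over the current bases $B$.

Let $A$ be a nonempty proper subset of a connected component $C$. To *split at* $A$ means the following. Set aside the at most $s(A)$ bases with $|B\cap A|<r(A)$, and delete their elements. Then replace the matroid by the direct sum of its restriction to, and its contraction by, what remains of $A$. The remaining bases are still bases. Every base of the new matroid is a base of the old one.

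Split as long as there is a set $A$ of one of these kinds:

- (a) $s(A)=0$;
- (b) $s(A)\le c$, and both $A$ and $C\setminus A$ have more than $\gamma m$ marked elements;
- (c) $s(A)\le c$ and $h(A)>h(C)$.

A split of kind (a) removes no base and increases the number of components. The sum $\sum_C|S\cap C|^2$ is at most $(k+1)^2m^2$ and never increases. A split of kind (b) lowers it by at least $2\gamma^2m^2$.

Deleting the bases that are set aside does not decrease $h$ on any component or on $A$. By submodularity, the $h$-values of the two new summands of $C$ add up to at least $h(C)$. They also add up to at least $h(A)$. So $h(E)$ never decreases, and it increases in case (c). Moreover $h(E)\le k+1$, since each base has at most $k+1$ marked elements.

The process therefore stops, and the number of bases set aside is bounded in terms of $k$. For large $m$ we may assume that $(k+1)(m-\mu)\le m/40$. Then at most $m/40$ marked elements were lost, and
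$$|S|\le k\mu+m/20.\tag{4}$$
Every base has at least $h(E)$ marked elements, so $h(E)\le k$.

Call a component *light* if it has at most $m/2$ marked elements, and *heavy* otherwise. There are at most $4k$ heavy components. A light component has $h(C)=0$, because some base avoids its marked elements.

Let $C$ be heavy, and let $A\subseteq C$ have $s(A)\le c$. Call $A$ *thin* if it has at most $\gamma m$ marked elements, and *thick* otherwise. These sets have the following properties.

- If $A$ is thick, then $|S\cap(C\setminus A)|\le\gamma m$ and $h(A)\le h(C)$, since the process has stopped.
- If $A$ is thin, then $h(A)=0$. Indeed $\mu>c+\gamma m$, so some base meets $A$ in $r(A)$ unmarked elements. If $A$ is also nonempty, then $s(A)\ge1$.
- If two thin sets have total slack at most $c$, their union and intersection are thin. The same holds for thick sets. This follows from submodularity and $3\gamma m<m/2$.

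*(ii) A matroid on the marked elements.* For $X\subseteq S\cap C$ define
$$\rho_C(X)=\begin{cases}\min\{s(A)+r(X|A):A\subseteq C\text{ thin}\},&C\text{ heavy},\\ \min\{1,|X|\},&C\text{ light}.\end{cases}$$
For $X\subseteq S$ put
$$\rho(X)=\sum_C\rho_C(X\cap C),\qquad\kappa(X)=r(X|E\setminus S)+k-h(E),\qquad g(X)=\min\{\rho(X),\kappa(X)\}.$$
The function $g$ is integral and monotone, and $0\le g(X)\le\min\{|X|,k\}$. We check the submodular inequality for two sets $X$ and $Y$.

If $g=\kappa$ at both sets, the inequality follows from that for $\kappa$.

If $g<\kappa$ at both, the minimizing thin sets have slack less than $k$. Their unions and intersections are then thin. The inequality follows because
$$s(A)+r(X|A)=(\mu-1)r(A)-|A|+r(X\cup A)$$
is submodular in the pair $(X,A)$.

Finally, suppose $g(X)=\rho(X)$ and $g(Y)=\kappa(Y)$. Thin sets and light components are spanned by $E\setminus S$. Using the minimizers for $X$ also for $X\cap Y$, we get
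$$\rho(X)-\rho(X\cap Y)\ge\kappa(X)-\kappa(X\cap Y)\ge\kappa(X\cup Y)-\kappa(Y),$$
as required. Thus $g$ is the rank function of a matroid $N$ on $S$.

We claim that
$$\mu\,g(X)\ge|X|-m/20.\tag{5}$$
Let $A\subseteq C$ be thin and let $X\subseteq S\cap C$. Then $|X\setminus A|\le\mu r(X|A)+s(A)$. Also $|X\cap A|\le(\mu-1)s(A)$, since a nonempty thin set has positive slack. So $|X|\le\mu\rho_C(X)$. This also holds in light components, and hence $|X|\le\mu\rho(X)$ for all $X\subseteq S$.

Next, the set $(E\setminus S)\cup X$ has nonnegative slack. This gives $\mu r(X|E\setminus S)\ge\mu h(E)-|S\setminus X|$. By Eq.(4), $\mu\kappa(X)\ge|X|-m/20$. This proves Eq.(5).

*(iii) Choosing the marked elements.* For each $p$, repeatedly remove from $S_p$ a set of at most $4k\gamma m$ elements whose removal lowers its rank in $N$. Call the result $S'_p$. Each class undergoes at most $k$ removals, so at most $4k^3\gamma m=m/10$ elements are removed in total.

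The union of any $j\ge1$ of the $S'_p$ thus has at least $jm-3m/20$ elements. By Eq.(5), its rank is greater than $j-1$. By Rado's theorem, there is an $N$-independent set $L=\{t_1,\dots,t_k\}$ with $t_p\in S'_p$.

We now choose $t_1,\dots,t_k$ again, in this order, keeping $L$ independent in $N$. The aim is that, for every $p$,
$$|\{t_1,\dots,t_p\}\cap(C\setminus A)|\le s(A)\quad\text{for all heavy }C\text{ and thick }A\subseteq C.\tag{6}$$

Suppose this holds for $p-1$. The thick sets in $C$ that attain equality include $C$ and have slack at most $k$. By submodularity they are closed under intersection. Let $A_C$ be the smallest one. Eq.(6) will hold if $t_p$ avoids all the sets $C\setminus A_C$. Together these contain at most $4k\gamma m$ marked elements.

The elements of $S'_p$ outside the $N$-span of $L-t_p$ form a set whose removal lowers the rank of $S'_p$. So there are more than $4k\gamma m$ of them, and one of them can serve as the new $t_p$.

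At the end $g(L)=k$. Writing $L_C=L\cap C$, we therefore have, in every component,
$$\rho_C(L_C)=|L_C|,\qquad r(L_C|C\setminus S)=h(C).\tag{7}$$

*(iv) Extending the choice to a partition.* We partition each component $C$ into $\mu$ of its bases so that one of them meets $S$ exactly in $L_C$.

If $C$ is light, then $|L_C|\le1$. By Fact 2 there is a partition with at most one marked element per base. Some base has none, so a suitable base exists in either case.

If $C$ is heavy, then $L_C$ is independent, by Eq.(7) and the thin set $A=\varnothing$. By Fact 1 it suffices to show that $|Y|\le(\mu-1)r(Y)+r(Y\setminus S|L_C)$ for all $Y\subseteq C\setminus L_C$. Equivalently,
$$r(Y)+|L_C|-r((Y\setminus S)\cup L_C)\le s(Y).\tag{8}$$
There are three cases.

- If $Y$ is thin, then $Y\setminus S$ spans $Y$. The left side equals $|L_C|-r(L_C|Y)$, which is at most $s(Y)$ by Eq.(7).
- If $Y$ is thick, then $r(L_C|Y\setminus S)\ge h(C)\ge h(Y)$ by Eq.(7). The left side is at most $|L_C|$, which is at most $s(Y)$ by Eq.(6).
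- If $s(Y)>c$, use $\mu h(Y)\le s(Y)+|S|$, which follows from $s(Y\setminus S)\ge0$. The left side is at most $k+h(Y)\le2k+1+s(Y)/2\le s(Y)$.

Unite the distinguished bases of all components, combine their other bases arbitrarily, and restore the bases set aside. This is the required partition.

To find such a partition, try every transversal $L$ of the original classes and apply Fact 1. The last assertion of the theorem follows by removing rainbow bases one at a time. ∎

## 4 BALANCING

Consider $t$ disjoint bases in which some elements are *fixed* and the others are *free*. A *rearrangement* is a partition of their union into $t$ bases that leaves each fixed element in place. Its *load vector* lists the weights of the free elements in the $t$ bases. A *pin* is a condition saying that a given free element is, or is not, in a given base.

In this section the free elements have total weight at most $W$. Their weights are multiples of a common unit that is at least $W$ divided by a polynomial in $n$. Step 0 ensures this in our applications.

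Load vectors need not form an approximately convex set. We show that they do after a bounded number of pins.

**Lemma 3** For fixed $t$ and $\varepsilon$ there are constants $K'$ and $\delta'>0$, and a polynomial algorithm that lists rearrangements, with the following property. Suppose every free element weighs at most $\delta'W$. For each rearrangement $X^*$ there is a family $\mathcal F$, consisting of all rearrangements that obey some set of at most $K'$ pins, such that:

- (a) some member of $\mathcal F$ has its load vector within $\varepsilon W$ of that of $X^*$;
- (b) every point in the convex hull of the load vectors of $\mathcal F$ is within $\varepsilon W$ of the load vector of a listed rearrangement.

Distances are measured in each coordinate.

**Proof** Let $V$ be the set of pairs $(e,i)$ with $e$ free and $1\le i\le t$. Rearrangements are the common bases of two matroids on $V$. The first is the direct sum, over the $t$ bases, of $M$ with the fixed elements of that base contracted, restricted to the free elements. The second allows one copy of each $e$.

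Give $(e,i)$ the weight $v(e,i)=w(e)/(tW)$, so that $v(V)\le1$. Let $a(X)$ be the load vector of $X$ divided by $tW$. Put
$$\xi=\varepsilon/(3t),\qquad\lambda=\xi^2/4,\qquad\eta=\xi^2\lambda/10,\qquad l=\lceil1/\eta\rceil.$$
Define $\eta_{l+1}=\eta$ and $\eta_i=\xi\eta_{i+1}^2/10$ for $i=l,\dots,1$. Take $\delta'=\eta_1$.

For $Z\subseteq V$, let $\mathcal F(X,Z)$ be the family of common bases agreeing with $X$ on $Z$. Let $\Phi(X,Z)$ be the sum of $v(C)^2$ over the strong components $C$ of $D_X-Z$.

These components are the same for all members of $\mathcal F(X,Z)$. Indeed, contract $X\cap Z$ and delete $Z\setminus X$ in both matroids, and let $r_1,r_2$ be the new rank functions. No arc of $D_X-Z$ enters a set $U$ if and only if $r_1(U)+r_2(V\setminus(Z\cup U))=|X\setminus Z|$. This condition does not depend on the member. Note also that enlarging $Z$ cannot increase $\Phi$.

Let $d(y,z)$ be the least weight of a path from $y$ to $z$ in $D_X-Z$, counting both ends. The next claim is a region-growing argument (cf. Leighton and Rao, 1999).

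*Claim.* If $y$ and $z$ lie in one strong component $C$ and $d(y,z)>5\eta_i$, then adding at most $1/\eta_i$ vertices to $Z$ lowers $\Phi$ by at least $\eta_i^2$.

To see this, for $\theta\in[2\eta_i,3\eta_i]$ let
$$Z_\theta=\{u\in C:d(y,u)-v(u)<\theta\le d(y,u)\}.$$
By averaging, some $Z_\theta$ has at most $1/\eta_i$ vertices. In $C\setminus Z_\theta$, no arc leads from the vertices with $d(y,u)<\theta$ to the others. A shortest path from $y$ to $z$ shows that both sides have weight at least $\eta_i$. This proves the claim.

Call $\mathcal F(X,Z)$ *tame* if, for each of its members, all distances within strong components are at most $5\eta$. Start with $X=X^*$ and $Z=\varnothing$, and repeat the following round until the family is tame.

Since the family is not tame, the claim gives a member $Y$ and vertices $z_1,\dots,z_{l'}$, with $l'\le l$, such that pinning these vertices as in $Y$ lowers $\Phi$ by at least $\eta^2$. Process them in order. Suppose the current $X$ agrees with $Y$ on the current $Z$.

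- If they also agree at $z_i$, add $z_i$ to $Z$.
- Otherwise $z_i$ lies on a cycle of $D_X-Z$, by Fact 4(a). Suppose some such cycle has weight at most $5\eta_i$. Apply Fact 4(b) with a cost supported on $z_i$. This changes $X$ at $z_i$ and nowhere outside the cycle. Add $z_i$ to $Z$.
- If every such cycle is heavier, apply the claim to $z_i$ and its predecessor on one of them. This lowers $\Phi$ by at least $\eta_i^2$. End the round.

If the round ends early at $i$, then $X$ has changed by weight at most $\sum_{j<i}5\eta_j\le\xi\eta_i^2$. If it runs to the end, then $X$ has changed by weight at most $\xi\eta^2$, and $\Phi$ has dropped by at least $\eta^2$. In both cases the change is at most $\xi$ times the drop.

As $\Phi\le1$, there are at most $\eta_1^{-2}$ rounds. Each adds at most $l+1/\eta_1$ pins. We reach a tame family $\mathcal F=\mathcal F(X,Z)$ with $v(X\triangle X^*)\le\xi$. This proves (a).

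The algorithm tries every set of at most $K'$ pins. It also tries every point $b$ of a fixed grid in $[0,1]^t$ that has a point within Euclidean distance $\xi$ of each point of the cube. It starts from any rearrangement $Y$ obeying the pins, and applies the move below as long as possible.

For the analysis, suppose the pins define $\mathcal F$ and $b$ is within $\xi$ of the convex hull of $a(\mathcal F)$. Let $u=a(Y)-b$ and assume $\|u\|>2\xi$. Use the cost $c(e,i)=u_iv(e,i)$, for which $|c|\le v$. Some member of $\mathcal F$ is cheaper than $Y$ by at least $\|u\|(\|u\|-\xi)>2\xi^2$. By Fact 4(a), some cycle of $D_Y-Z$ has length less than $-2\xi^2$ times its weight.

Add $\xi^2v$ to all vertex lengths. If this cycle has weight at most $3\lambda$, keep it. Otherwise cut it into paths with weights in $[\lambda,3\lambda]$. One of them has new length less than $-\xi^2\lambda$. By tameness it can be closed by a path of weight at most $5\eta$, whose new length is at most $10\eta=\xi^2\lambda$. In either case there is a closed walk of weight at most $4\lambda$ and negative new length. Such a walk can be found by dynamic programming over the polynomially many possible weights.

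Apply Fact 4(b) to the vertex set of this walk. We obtain $Y'\in\mathcal F$ such that $\tau=v(Y\triangle Y')\le\xi^2$ and $c(Y')-c(Y)<-\xi^2\tau$. In particular $\tau>0$, and
$$\|a(Y')-b\|^2\le\|u\|^2-2\xi^2\tau+\tau^2\le\|u\|^2-\xi^2\tau.$$
Move to $Y'$. Since $\tau$ is at least inverse polynomial, after polynomially many moves we have $\|u\|\le2\xi$. This proves (b). ∎

**Lemma 4** For every $\varepsilon>0$ there is $\delta\in(0,\varepsilon]$ with the following property. Consider two bases with $z$ fixed elements, in which every free element weighs at most $\omega\le\delta W$. One can find in polynomial time a rearrangement whose two loads differ by at most $3\varepsilon W+z\omega$.

**Proof** Let $Z_1$ and $Z_2$ be the fixed sets of the two bases. Let $A$ and $B$ be their free sets in a rearrangement minimizing $w(A)$. We first show that
$$w(A)-w(B)\le|Z_2|\,\omega.\tag{9}$$

Let $M_i$ be $M/Z_i$ restricted to the free elements. Apply Fact 4(c) to $M_1$ and the dual of $M_2$. It gives a function $\pi$ such that $A$ is a base of $M_1$ of minimum $(\pi+w)$-cost, and $B$ is a base of $M_2$ of minimum $\pi$-cost. Among the free elements put
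$$P_\theta=\{e:\pi(e)\le\theta\},\qquad U_\theta=\{e:\pi(e)+w(e)\le\theta\}.$$
Then $P_{\theta-\omega}\subseteq U_\theta\subseteq P_\theta$. By the greedy characterization of optimal bases,
$$|A\cap(P_\theta\setminus U_\theta)|\le r(P_\theta|Z_1)-r(U_\theta|Z_1)\le r(P_\theta)-r(U_\theta),$$
$$|B\cap(P_\theta\setminus U_\theta)|\ge r(P_\theta|Z_2)-r(U_\theta|Z_2).$$
The first count therefore exceeds the second by at most
$$r(Z_2|U_\theta)-r(Z_2|P_\theta)\le r(Z_2|P_{\theta-\omega})-r(Z_2|P_\theta).$$
Integrating over $\theta$ gives Eq.(9).

Now take any family $\mathcal F$ from Lemma 3. For two bases, a pin simply fixes one more element. By Eq.(9) and its symmetric version, the convex hull of the load vectors of $\mathcal F$ contains a point whose coordinates differ by at most $(z+K')\omega$. Apply Lemma 3(b), and take $\delta\le\min\{\delta',\varepsilon/(K'+1)\}$. ∎

## 5 ESTIMATION OF THE WORST RATIO

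We first show that the exceptional subsets can be repaired when the rank is bounded. The argument combines absorption with a zero-sum argument, in the spirit of work on hypergraph matchings (Keevash *et al*., 2015). The *pattern* of a base is the multiset of the colours of its elements.

**Lemma 5** Let all elements of $E$ be coloured with $b$ colours. Let $P$ and $Q$ be partitions into bases which, suitably numbered, have the same pattern in all but $K$ places. Then a partition with exactly the patterns of $Q$ can be obtained from $P$ by repartitioning a number of bases bounded in terms of $r$, $b$ and $K$.

**Proof** Among the partitions with the required patterns, choose $Q$ to share as many bases with $P$ as possible. Delete the shared bases. The patterns still agree in all but at most $K$ places. We show that only a bounded number of bases remain.

Write each base of $Q$ as an $r$-tuple sorted by colour. A *family* is a set of tuples with one pattern, together with flats $F_1,\dots,F_r$ such that $F_p$ contains all the $p$th entries. A subfamily is *scattered* if, for each $p$, every proper subflat of $F_p$ contains fewer than $r$ of its $p$th entries. Start with one family for each pattern, with all flats equal to $E$.

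A scattered subfamily can be built greedily. Add a tuple if, for each $p$, its $p$th entry lies in no proper subflat of $F_p$ spanned by earlier $p$th entries. Suppose this stops before $D$ tuples are chosen. Then the family splits into fewer than $D$ singletons and at most $r2^D$ families with smaller $\sum_pr(F_p)$.

Let $t$ be the current number of families, and let $D(t)$ be a sufficiently large function of $t,r,b,K$. Split any non-singleton family that has no scattered subfamily of size $D(t)$, and repeat. The possible histories of the multiset of rank sums, with singletons counted as zero, form a finitely branching tree without an infinite branch. By König's lemma, the final $t$ is bounded.

The *type* of an element is its family and its position. Associate with each base of $P$ or $Q$ a vector recording its pattern, as a unit vector, and its number of elements of each type. Take the vectors of $P$ with sign plus, and those of the non-singleton families of $Q$ with sign minus. Their sum is bounded in terms of $t,r,b,K$.

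By the Steinitz lemma (Grinberg and Sevast'yanov, 1980), these vectors can be ordered so that all partial sums are bounded in terms of the same parameters. If many bases remain, two early partial sums coincide. So there are nonempty sets $P'\subseteq P$ and $Q'\subseteq Q$ with equal vector sums. Their size is bounded in terms of $t,r,b,K$, and we choose $D(t)$ much larger than this bound.

Let $U$ be the union of $P'$. Call a tuple *spare* if it belongs to the scattered subfamily of its family and avoids $U$. A base *accepts* an element at a position if the substitution gives a base. A base whose entry at some position has a given type rejects there fewer than $r$ spare entries of that type. This is because its other entries do not span the corresponding flat $F_p$.

By double counting, in each family fewer than $2r^2$ spare tuples have an entry that more than half of the spare tuples reject at the same position. Replace the members of $Q'$ by spare tuples of the same families that have no such entry. Their vector sum is unchanged.

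Pair each $u\in U$ with an entry $y$ of $Q'$ of the same type. For each pair in turn, choose an unused spare tuple outside $Q'$ with two properties. It accepts $y$ in place of its own entry $y'$ of that type, and $y'$ can replace $u$ in the current base containing $u$. Such a tuple exists because $D(t)$ is large. Make both substitutions.

At the end, all elements of $Q'$ have been placed and exactly the elements of $U$ are unplaced. Adding the bases of $P'$ gives a partition with the required patterns that shares more bases with $P$. This is a contradiction. ∎

**Theorem 2** For every fixed $\varepsilon>0$ there are an integer $K(\varepsilon)$ and a deterministic polynomial algorithm with the following property. Given an instance and $T\ge\max_ew(e)$, the algorithm lists feasible partitions. For every feasible partition $Q=\{J_1,\dots,J_m\}$ with all $w(J_i)\le2T$, some listed partition $\{I_1,\dots,I_m\}$, suitably numbered, satisfies
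$$|w(I_i)-w(J_i)|\le\varepsilon T\quad\text{for all but at most }K(\varepsilon)\text{ indices }i,\tag{10}$$
$$w(I_i)\le\max_jw(J_j)+(1+\varepsilon)T\quad\text{for all }i.\tag{11}$$
If $m$ or $r$ is bounded by a constant, Eq.(10) can be achieved for all $i$ in polynomial time.

**Proof** It suffices to obtain errors $O(\varepsilon)T$ with an absolute constant. Step 0 changes the weight of every set by at most $\varepsilon T$.

Suppose first that $m$ is bounded. Use Lemma 3 with $t=m$, $W=2mT$ and accuracy $\varepsilon/(4m)$. At most $1/\delta'$ elements are heavier than $\delta'W$. Try all their assignments and fix them. Parts (a) and (b) then give Eq.(10) without exceptions. So we may assume that $m$ exceeds any constant depending on $\varepsilon$.

Consider the run of Algorithm A in which $m_G$ is the number of bases of $Q$ with profile $G$. Groups with $m_G=0$ are ignored. The system in Step 1 is feasible, since $Q$ gives a solution. It can be solved in polynomial time by separating over matroid polytopes.

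In Step 2, apply Lemma 1 to the large-colour counts of the groups and to their small weights divided by $T$. Then $q=O_\varepsilon(1)$ and $w(H_G)=O_\varepsilon(m_GT)$. In Lemma 2, choose the $q_G$ lightest independent sets of each group. Then $w(R)=O_\varepsilon(T)$, so $R$ has only $O_\varepsilon(1)$ elements heavier than $\delta_*T$. Thus each $E_G$ has its prescribed large-colour counts up to $O_\varepsilon(1)$, and its prescribed small weight up to $O_\varepsilon(T)$.

In Step 3, let profile $G$ have $k$ large elements. If $k\ge1$, divide each colour of multiplicity $a\ge1$ into $a$ nearly equal classes. This gives $S_1,\dots,S_k$. Add to $S_1$ the $O_\varepsilon(1)$ large elements whose colours do not occur in $G$.

Each class size differs from the number of bases by $O_\varepsilon(1)$, and removing a rainbow base preserves this difference. So for a sufficiently large $K_0=O_\varepsilon(1)$, Theorem 1 applies until $K_0$ bases remain. Fact 2 gives each of these at most $k+1$ large elements. If $k=0$, only Fact 2 is needed. Altogether, $O_\varepsilon(1)$ bases have wrong large colours or belong to groups with $m_G<K_0$. Call these bases *exceptional*.

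In Step 4, consider two bases of a group with their large elements fixed. Let $W$ be the maximum of $T$ and their total small weight. By Eq.(1),
$$z\omega\le2(k+1)\delta_jT\le4\varepsilon T.$$
Whenever their small weights differ by more than $14\varepsilon W$, Lemma 4 reduces the difference to at most $7\varepsilon W$. The sum of the squared small weights then drops by $\Omega(\varepsilon^2T^2)$. So this happens only polynomially often.

For large $K_0$, the average small weight in the group is within $2\varepsilon T$ of $\sigma_G$, and hence is at most $3T$. The final difference $\Delta$ between the largest and smallest small weights therefore satisfies $\Delta\le14\varepsilon(6T+\Delta)$. Thus $\Delta=O(\varepsilon)T$.

It follows that every non-exceptional base is within $O(\varepsilon)T$ in weight of the bases of $Q$ with the profile of its group. The exceptional bases have total weight $O_\varepsilon(T)$.

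Take $K_1=O_\varepsilon(1)$ so large that the bases used in Step 5 have average weight at most $\max_jw(J_j)+O(\varepsilon)T$. Fact 2 then gives Eq.(11). Only $O_\varepsilon(1)$ bases are affected, which proves Eq.(10).

Finally, let $r$ be bounded. Regard all elements as large, and give $e$ the colour $\lfloor rw(e)/(\varepsilon T)\rfloor$. Bases with the same pattern differ in weight by at most $\varepsilon T$. Steps 1–3 apply with patterns as profiles, since now $|R|$ itself is bounded. They produce a partition with the patterns of $Q$ in all but a bounded number of places. By Lemma 5, it suffices to list all repartitions of a bounded number of its bases. ∎

Let $C^*$ be the optimal min-max value and $C_*$ the optimal max-min value.

**Theorem 3** For every fixed $\varepsilon>0$ there is an integer $K$ such that, for any matroid and any $m$, the following can be found in deterministic polynomial time:

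- (a) a feasible partition in which all but at most $K$ subsets weigh at most $(1+\varepsilon)C^*$, and every subset weighs at most $(2+\varepsilon)C^*$;
- (b) a feasible partition in which all but at most $K$ subsets weigh at least $(1-\varepsilon)C_*$.

If $m$ or $r$ is bounded by a constant, both problems have a PTAS.

**Proof** (a) Put $T_0=\max\{w(E)/m,\max_ew(e)\}$. By Fact 2, $T_0\le C^*\le2T_0$. Apply Theorem 2 with $T=(1+\varepsilon)^iT_0$ for $i=0,1,\dots$. Stop when a listed partition has all but $K$ weights at most $(1+\varepsilon)T$ and all weights at most $(2+\varepsilon)T$. This happens at the latest for the first $T\ge C^*$.

(b) We may assume $C_*>0$. By repeatedly doubling the least positive weight, we can try a value $T\in[C_*,2C_*)$. Replacing $w$ by $\min\{w,T\}$ leaves the optimum unchanged.

For the truncated weights, choose an optimal $Q$ with the least sum of squared subset weights. Its weights differ by at most $T$, since otherwise Fact 2 would improve a pair. Hence they all lie in $[C_*,2T]$, and Theorem 2 applies. Return the listed partition whose $(K+1)$th smallest weight is greatest. If $m\le K$, any feasible partition will do.

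Rescale $\varepsilon$ in both parts. For bounded $m$ or $r$, use the last statement of Theorem 2 and take $K=0$. ∎

**Theorem 4** Fix $p\ge1$ and a nondecreasing convex function $f$ with $f(0)=0$ and $f(\lambda x)\le\lambda^pf(x)$ for all $\lambda\ge1$ and $x\ge0$. Suppose $f$ can be evaluated in polynomial time to any fixed relative accuracy. Then minimizing $\sum_if(w(I_i))$ over feasible partitions has a deterministic PTAS, for arbitrary matroids and arbitrary $m$. In particular, this holds for the $\ell_p$ norm.

**Proof** Let $F^*$ be the optimum and put $a=w(E)/m$, which we may assume positive. Convexity gives $F^*\ge mf(a)$. Also $f$ is superadditive, and $f(\zeta x)\le\zeta f(x)$ for $0\le\zeta\le1$. For a small $\gamma>0$, put $C=(1+1/\gamma)^p$ and $\zeta=\gamma/C$. Distinguishing whether $y\le\gamma x$, we get
$$f(x+y)\le(1+\gamma)^pf(x)+Cf(y).\tag{12}$$

If $m$ is bounded, apply Theorem 2 without exceptions, with $T=w(E)$ and accuracy $\zeta/m$. By Eq.(12), some listed partition costs at most
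$$(1+\gamma)^pF^*+Cmf(\zeta a)\le((1+\gamma)^p+\gamma)F^*.$$
So let $m$ be large.

Let $N_j$ be the number of elements heavier than $2^ja$. Then
$$\sum_{j\ge2}N_jf(2^ja)\le2\sum_ef(w(e))\le2F^*.$$
Hence for some $j$ with $2\le j\le2+\lceil2/\zeta\rceil$, the values $T=2^ja$ and $N=N_j$ satisfy
$$Nf(T)\le\zeta F^*,\qquad N\le m/4.$$
The algorithm tries all these $j$. Call the $N$ elements heavier than $T$ *huge*.

Put $w'=\min\{w,T\}$. Let $Q$ be optimal for $w'$, with value $F'$, and break ties by the sum of squared weights. By convexity and Fact 2, its $w'$-weights differ by at most $T$. So they are at most $a+T\le2T$. Superadditivity gives
$$F^*\ge F'+\sum_{e\text{ huge}}f(w(e)-T).\tag{13}$$

Apply Theorem 2 to $w'$ with accuracy $\zeta2^{-j}$. In the partition corresponding to $Q$, all but $K$ of the $w'$-weights are within $\zeta a$ of those of $Q$, and all are at most $4T$. The algorithm can try all choices of the $K$ exceptional subsets.

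Select $2N+K+1$ subsets, including the exceptional ones and those containing huge elements. Repartition their union by Fact 2, using the true weights. At least half of the new subsets contain no huge element, so the lightest weighs at most $8T$. Each new subset therefore weighs at most $8T$ more than its heaviest element. Their total cost is at most
$$\sum_{e\text{ huge}}f(w(e)+8T)+(2N+K+1)f(9T).$$

By Eqs.(12) and (13), the whole partition costs at most
$$(1+\gamma)^pF^*+Cmf(\zeta a)+(CN+2N+K+1)f(9T),$$
which is at most
$$\Bigl((1+\gamma)^p+\gamma+3\cdot9^p\gamma+\frac{(K+1)(9\cdot2^j)^p}{m}\Bigr)F^*.$$
Choose first $\gamma$ small and then the threshold for $m$ large. Return the cheapest partition found. ∎

## 6 CONCLUSION

An arbitrary matroid constraint does not prevent an approximation scheme for the $\ell_p$ norm of the subset weights, for any fixed finite $p\ge1$. For the min-max and max-min objectives, the same accuracy is reached on all but a bounded number of subsets. It is reached on all subsets when their number or the rank is bounded. The exponents in our running times are large, and we have not tried to reduce them.

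It remains open whether the exceptional subsets can be removed when $m$ and $r$ are both unbounded. Example 1 shows that this requires recognizing divisibility obstructions, which the linear relaxation does not see. Lemma 5 handles them for bounded rank.

## References

Akrami, H., Liu, S., Raj, R., Végh, L.A., 2026. Matroids are equitable. *Proc. SODA*. [arXiv:2507.12100]

Alon, N., Azar, Y., Woeginger, G.J., Yadid, T., 1998. Approximation schemes for scheduling on parallel machines. *J. Sched.*, **1**(1):55-66.

Arndt, S., Moseley, B., Pruhs, K., Swamy, C., Zlatin, M., 2026. Approximation algorithms for matroid-intersection coloring with applications to Rota's basis conjecture. [arXiv:2604.03735]

Balasubramanian, S., Kalyanasundaram, B., Velauthapillai, M., 2026. Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. [arXiv:2612.47190]

Bérczi, K., Liu, S., Reis, V., Tarnawski, J., 2026. Weighted equitability and matroid-constrained discrepancy. [arXiv:2608.13983]

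Chen, L., Jansen, K., Luo, W., Zhang, G., 2016. An efficient PTAS for parallel machine scheduling with capacity constraints. *Proc. COCOA*.

Das, S., Wiese, A., 2017. On minimizing the makespan when some jobs cannot be assigned on the same machine. *Proc. ESA*.

Grandoni, F., Ravi, R., Singh, M., Zenklusen, R., 2014. New approaches to multi-objective optimization. *Math. Program.*, **146**:525-554.

Grinberg, V.S., Sevast'yanov, S.V., 1980. Value of the Steinitz constant. *Funct. Anal. Appl.*, **14**:125-126.

Hochbaum, D.S., Shmoys, D.B., 1987. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *J. ACM*, **34**(1):144-162.

Kawase, Y., Kimura, K., Makino, K., Sumita, H., 2021. Optimal matroid partitioning problems. *Algorithmica*, **83**. [arXiv:1710.00950]

Keevash, P., Knox, F., Mycroft, R., 2015. Polynomial-time perfect matchings in dense hypergraphs. *Adv. Math.*, **269**:265-334.

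Leighton, T., Rao, S., 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, **46**(6):787-832.

Schrijver, A., 2003. Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin.

Stromquist, W., Woodall, D.R., 1985. Sets on which several measures agree. *J. Math. Anal. Appl.*, **108**(1):241-248.

Wu, B., Yao, E.Y., 2008. Min-max partitioning problem with matroid constraint. *J. Zhejiang Univ. Sci. A*. [doi:10.1631/jzus.A071606]
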